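\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\ind}{\perp\!\!\!\perp}

\title{The Limits of Local Search in Additive Noise Models:\\ What Low-Order Marginals Reveal about Roots, Orderings and Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local search methods for \emph{additive noise models} (ANMs) aim to recover a causal \emph{directed acyclic graph} (DAG) while examining few variables at a time. We determine how far this is possible. For any density and any ordering, the distance from the $m$-variable marginals to those of ANMs with that ordering equals the distance from the \emph{first $m$ variables} to an ANM. In a generic model on the complete DAG, $m$-variable marginals therefore certify exactly the first $m$ vertices: the root needs two variables, and the leaf needs all but one. For every Lipschitz ANM with Laplace, logistic or Student noise, the remaining vertices can be reordered, and their effects on one another chosen freely, without changing any $m$-variable marginal. Among smooth, faithful, identifiable ANMs of in-degree $k\ge2$, the order of marginals needed to determine the DAG is exactly $k+1$. Without a degree bound, no fixed order determines even the root. In particular, the three-variable root-finding guarantee of LoSAM fails, and no larger constant restores it.
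\end{abstract}

\section{Introduction}\label{sec:intro}
ANMs make a causal DAG identifiable from observational data \citep{hoyer,peters}. The identifiability theory, however, concerns the joint law of all $d$ variables, and general-purpose algorithms inherit this dimension. \emph{Bottom-up} methods find a leaf by regressing on all remaining variables or by estimating their joint score \citep{peters,rolland,montagna}.

\emph{Top-down} local search was proposed to avoid this cost \citep{nhts,losam}. LoSAM \citep{losam} allows mixed linear and nonlinear mechanisms and general noise. Its root-finding stage examines at most three variables at once, and is stated to be correct for every faithful, identifiable ANM. Its sorting stage regresses on a set that grows by one vertex per step. The accompanying efficiency theorems count the covariates used by particular algorithms, and leave the underlying question open:
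\begin{center}
\emph{How many variables must any method examine jointly to learn an ANM?}
\end{center}
We answer it by studying what the $m$-variable marginals contain (Table~\ref{tab}). The results apply to every choice of regression method, independence test and score.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Target} & \textbf{Models} & \textbf{Order of marginals needed} & \textbf{Result}\\
\midrule
Root & Regular, $d$ odd & More than $(d-3)/2$ & Theorem \ref{thm:root}\\
Vertex in position $t<d$ & Generic, complete DAG & Exactly $\max(t,2)$, for a positive gap & Theorem \ref{thm:generic}\\
A valid ordering & Regular, in-degree $\le k$ & $k$ or $k+1$ & Theorem \ref{thm:degree}\\
The DAG & Regular, in-degree $\le k$ & Exactly $k+1$ & Theorem \ref{thm:degree}\\
\bottomrule
\end{tabular}
\caption{How local each task is. ``Regular'' means smooth, faithful and identifiable (Definition \ref{def:regular}). The gap is defined in Definition \ref{def:gap}. The last two rows assume $k\ge 2$ and finite entropies.}\label{tab}
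\end{table}

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{Root Finding:} For every $m$ we construct two smooth, faithful, identifiable ANMs with identical $m$-variable marginals, in which the only root of each is the only leaf of the other (Theorem \ref{thm:root}). No root finder of bounded dimension is correct on this class.
\item \textbf{Sort-Finding:} We give an exact formula for the evidence that $m$-variable marginals hold against an ordering. All of it lies in the first $m$ vertices (Theorem \ref{thm:prefix}). This yields an asymmetry between roots and leaves that does not depend on the algorithm (Theorem \ref{thm:generic}). For Laplace-type noise the ambiguity among later vertices is exact in every Lipschitz model (Theorem \ref{thm:exact}).
\item \textbf{Bounded In-Degree:} For any prescribed smooth positive noise densities, Gaussian included, $m$ roots suffice to hide the entire ordering of the other vertices in a faithful model (Theorem \ref{thm:hide}). We deduce that $m$-local methods can be essentially no better than a random sort, and that the sharp threshold for DAG recovery is $k+1$ (Theorem \ref{thm:degree}).
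\end{itemize}

\subsection{Related Works}
Positive results on locality use extra structure. DirectLiNGAM needs only univariate regressions because its mechanisms are linear \citep{shimizu}. FiCS recovers an ANM of in-degree $k$ from $(k+1)$-variable marginals under a margin condition on Fisher informations \citep{kang}. \citet{wienobst} characterize what low-order conditional independences reveal about a DAG, but additive noise carries information beyond conditional independence. ANMs are known not to be closed under marginalization \citep{cai,meier}, and \citet{janzing} use causal models, including ANMs, to predict properties of marginals that were never observed. We know of no earlier characterization of the orderings compatible with low-order marginals of an ANM, and of no earlier lower bound on their order for faithful, identifiable ANMs.

It is classical that a sum of uniform variables modulo one is independent of every proper subset of its terms. Used directly, such parity examples violate faithfulness \citep{marx}, so they lie outside the class that local search addresses. Our explicit constructions use the same device while retaining faithfulness, smoothness and identifiability.

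Our general results use \emph{purification}, which replaces a random choice by a deterministic one \citep{dww}. Versions that preserve marginals are known \citep{gutmann}, and we prove the one we need by the extreme-point method of \citet{lindenstrauss}. Hiding randomness in the fine structure of observed variables is also the idea behind the hardness theorem of \citet{shah}.

\section{Problem Setup}\label{sec:setup}
All laws have Lebesgue densities. We write $P_S$ for the marginal of $P$ on a vertex set $S$, and $\|P-Q\|$ for the $L^1$ distance between densities. Convergence of laws always refers to this distance.

\begin{definition}[ANM]
An ANM on a DAG $G$ with $d$ vertices is a system $x_v=f_v(x_{\Pa(v)})+\varepsilon_v$, with Borel mechanisms $f_v$ and independent noise terms $\varepsilon_v$ having densities $q_v$. For a sequence $\pi$ of distinct vertices, $\A(\pi)$ is the set of laws of ANMs on those vertices for which $\pi$ is a topological ordering. The \emph{$m$-prefix} of $\pi$ is $\pi_{\le m}=(\pi_1,\dots,\pi_m)$.
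\end{definition}

\begin{definition}[Regular ANM]\label{def:regular}
An ANM is \emph{regular} if the following hold.
\begin{enumerate}[label=(R\arabic*),itemsep=0pt]
\item The mechanisms are $C^\infty$, and the noise densities are $C^\infty$ and positive.
\item The law is faithful to $G$.
\item For each edge $u\to v$, and each set $S\supseteq\Pa(v)\setminus\{u\}$ of non-descendants of $v$ that excludes $u$ and $v$, there is a value $x_S$ at which $\ell(x,y)=\log p(x_u=x,x_v=y\mid x_S)$ violates
\begin{equation}\label{eq:ode}
\partial_x\big(\ell_{xx}/\ell_{xy}\big)=0\quad\text{wherever }\ell_{xy}\ne0 .
\end{equation}
\end{enumerate}
\end{definition}

\noindent\textbf{Assumptions.\;}
In (R3) we have $\ell(x,y)=\xi(x)+\nu(y-f(x))$. Here $\xi$ is the conditional log-density of $x_u$, $\nu=\log q_v$, and $f$ is the \emph{section} of $f_v$ obtained by fixing the other parents. Thus
\begin{equation}\label{eq:derivs}
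\ell_{xy}=-\nu''f',\qquad \ell_{xx}=\nu''f'^2-\nu'f''+\xi'' .
\end{equation}
Expanding \eqref{eq:ode} gives the differential equation of \citet{hoyer}. So (R3) is the restricted ANM condition of \citet[Definition 27]{peters}, which \citet{losam} adopt together with faithfulness. Two regular ANMs with the same joint law have the same DAG \citep[Theorem 28]{peters}. To verify (R2), it suffices to consider statements $x_u\ind x_v\mid x_S$ with $u,v$ single vertices.

\begin{definition}[Locality]
We write $P\equiv_m Q$ if $P_S=Q_S$ whenever $|S|\le m$. A method is \emph{$m$-local} if its output, given infinite data, depends on $P$ only through these marginals.
\end{definition}

Any adaptive sequence of regressions and tests is $m$-local if each step involves at most $m$ of the original variables. We will use three lemmas (proofs in Appendix \ref{app:lemmas}). The first is a form of the fact that non-invertible mechanisms are identifiable \citep{zhang}. Part (b) of the second is due to \citet{lauritzen}, and the third is related to the typicality of faithfulness \citep{boeken}.

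\begin{lemma}[Critical Points]\label{lem:crit}
Assume (R1). If $f_v$ has a section in $x_u$ that is nonconstant and has a critical point, then the edge $u\to v$ satisfies (R3).
\end{lemma}

\begin{lemma}[Closedness]\label{lem:closed}
(a) Each $\A(\pi)$ is closed. (b) The laws satisfying a given conditional independence form a closed set.
\end{lemma}

\begin{lemma}[Regular Models Are Dense]\label{lem:dense}
Every law in $\A(\pi)$ is a limit of regular ANMs on the complete DAG with ordering $\pi$. Their noise laws can be taken to converge to the given ones.
\end{lemma}

\noindent\textbf{Outline.\;} Section \ref{sec:root} treats roots, Section \ref{sec:sort} treats orderings, and Section \ref{sec:degree} treats sparse graphs.

\section{Root Finding}\label{sec:root}
A root with a single-parent child leaves a bivariate signature, namely an independent residual. We show that a leaf can reproduce this signature, and every other one of bounded order.

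\begin{theorem}[Roots Are Not Local]\label{thm:root}
For every $m\ge1$ there are regular ANMs $P$ and $P'$ on the same $2m+3$ vertices such that $P\equiv_m P'$, and the only root of each model is the only leaf of the other.
\end{theorem}

\noindent\textbf{Construction.\;}
Fix $\gamma,\delta,\kappa\in(0,1)$ and an integer $N\ge1$, and put $\psi(t)=\gamma\delta^{-1}\sin(\delta t)$. Let $r,\eta_0,\eta_*$ and $\eta_b,\eta_b'$ $(b=1,\dots,m)$ be standard Gaussian, and let $W$ be uniform on $\R/\mathbb Z$, all independent. The root $r$ generates $C=(y,a_1,a_1',\dots,a_m,a_m')$ by
\begin{equation}\label{eq:C}
\begin{aligned}
y&=\gamma r+\big(\kappa\sin 2\pi W+\eta_0\big), & F_b&=\psi(y)+\textstyle\sum_{c<b}\psi(t_c),\\
a_b&=\gamma r+F_b+\eta_b, & t_b&=a_b+a_b'-\psi(a_b).\\
a_b'&=\gamma r+F_b+\psi(a_b)+\eta_b',
\end{aligned}
\end{equation}
The bracket is the noise of $y$, and $F_b,t_b$ are abbreviations. Two further functions of $C$ are
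\begin{equation}\label{eq:sD}
s_b=t_b-2F_b=2\gamma r+\eta_b+\eta_b',\qquad D_b=a_b'-\psi(a_b)-a_b=\eta_b'-\eta_b .
\end{equation}
Given $y$ and $s=(s_1,\dots,s_m)$, the variable $W$ has a smooth, positive, $1$-periodic density $\rho(w\mid y,s)$. Let $T(y,s,\cdot):\R\to\R$ be the inverse of $w\mapsto\int_0^w\rho(w'\mid y,s)\,dw'$. Let $\Phi$ be the $\mathcal N(0,2)$ distribution function and $\sigma^{-2}=1+(2m+1)\gamma^2$. The leaf is
\begin{equation}\label{eq:twin}
r'=\sigma^2\gamma\Big(y+\sum_b s_b-\kappa\sin 2\pi T(y,s,N\Theta)\Big)+\sigma\eta_*,\qquad \Theta=y+\sum_b\Phi(D_b).
\end{equation}
This defines $P$. Its DAG contains all forward edges in the ordering $(r,C,r')$ except $r\to r'$. The model $P'$ exchanges the labels $r$ and $r'$.

The idea of the proof (Appendix \ref{app:root}) is that $r'$ is a posterior draw of $r$ given $C$. The randomness for this draw that additive noise cannot supply is taken from the differences $D_b$. Once a pair $(a_b,a_b')$ is unobserved, $N\Theta$ modulo one acts as a fresh uniform variable, and $r$ and $r'$ become exchangeable. The edges out of $r$ are linear, and most of them have Gaussian noise. They satisfy (R3) because $r$ is non-Gaussian given $y$.

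\begin{corollary}
For no $m$ does an $m$-local method return the roots of all regular ANMs. In particular, Root Finder \citep[Algorithm 1]{losam} fails on a regular ANM with nine vertices, even with infinite data and perfect regressions and tests.
\end{corollary}
\begin{proof}
An $m$-local method gives the same output on $P$ and $P'$. Root Finder uses pairwise independence tests, tests conditional on one variable, and regressions on at most two covariates whose residuals are tested against those covariates. It is therefore $3$-local.
\end{proof}

The consistency proof for LoSAM rests on Root Finder, so it needs an assumption beyond (R1)--(R3).

\section{Sort-Finding}\label{sec:sort}
Theorem \ref{thm:root} concerns specially built models. We now fix an arbitrary law and ask which orderings its marginals rule out.

\begin{definition}[Local Gap]\label{def:gap}
The \emph{$m$-local gap} of an ordering $\pi$ at a law $P$ is
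\[
\Delta_m(P,\pi)=\inf_{Q\in\A(\pi)}\ \max_{|S|\le m}\|P_S-Q_S\|.
\]
\end{definition}

The gap is positive exactly when $\pi$ can be ruled out from $m$-variable marginals known to some finite accuracy. Its definition involves $\binom dm$ marginals of size $m$, but only one of them matters (proof in Appendix \ref{app:prefix}).

\begin{theorem}[Only the Prefix Matters]\label{thm:prefix}
For every law $P$ on $\R^d$, every ordering $\pi$ and every $1\le m\le d$,
\[
\Delta_m(P,\pi)=\inf_{Q_0\in\A(\pi_{\le m})}\|P_{\pi_{\le m}}-Q_0\|.
\]
The gap is unchanged if $Q$ is restricted to regular ANMs. It is zero iff $P_{\pi_{\le m}}\in\A(\pi_{\le m})$.
\end{theorem}

The last condition says that, for each $t\le m$, the vertex $\pi_t$ has an independent residual on its predecessors. Top-down residual testing thus rules out every ordering that any $m$-local method can rule out with a positive gap.

The key step is the following lemma (proof in Appendix \ref{app:pure}). It lets the first $m$ variables imitate a hidden random choice whenever one of them is unobserved. We write $z_{-a}$ for $z\in\R^m$ without its $a$-th coordinate.

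\begin{lemma}[Purification]\label{lem:pure}
Let $\mu$ be a finite measure on $\R^m$ with a density, and let $w_1,w_2,\ldots\ge0$ be Borel functions with sum one. There is a Borel partition $A_1,A_2,\dots$ of $\R^m$ such that, for all $i$ and $a$, the measures $\mathbf 1_{A_i}\mu$ and $w_i\mu$ have the same $z_{-a}$-marginal.
\end{lemma}

For typical dense models the prefix test rejects every incorrect prefix (proof in Appendix \ref{app:generic}). Let $C_b^3$ denote the Banach space of functions with bounded continuous derivatives of orders $0$ to $3$.

\begin{theorem}[Depth Determines Locality]\label{thm:generic}
Fix positive noise densities in $C_b^3$, and the complete DAG with ordering $(1,\dots,d)$. For an open dense set of mechanisms $(f_2,\dots,f_d)\in\prod_jC_b^3(\R^{j-1})$, all $2\le m\le d$ and all $\pi$,
\[
\Delta_m(P,\pi)=0\iff \pi_{\le m}=(1,\dots,m).
\]
\end{theorem}

In such a model with $d\ge3$, certifying the root takes two variables. Certifying the vertex in position $t$ takes exactly $t$ for $2\le t<d$, and certifying the leaf takes $d-1$. This confirms the intuition of \citet{losam} that the top of an ordering is cheaper than the bottom. It also shows that, for certification with a positive gap, the growth of the covariate sets in their sorting stage is unavoidable.

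\subsection{Exact Equality for Laplace-Type Noise}
In general, the infimum in Definition \ref{def:gap} is approached by models with vanishing noise. For a large class of laws a zero gap is attained, so no vanishing noise is needed (proof in Appendix \ref{app:exact}).

\begin{theorem}[Exact Characterization]\label{thm:exact}
Let $P$ have a positive density whose logarithm is Lipschitz, and let $1\le m<d$. Some $Q\in\A(\pi)$ satisfies $Q\equiv_mP$ iff $P_{\pi_{\le m}}\in\A(\pi_{\le m})$.

In that case, let $z$ be the variables in the prefix and $y$ the others, listed as in $\pi$. For every strictly lower triangular matrix $\Lambda$, the model $Q$ can be chosen to have the structural equations
\[
y=\Lambda y+g(z)+e
\]
with $g$ Borel, and to satisfy $Q_S=P_S$ for every $S$ that omits a variable of the prefix.
\end{theorem}

The hypothesis holds for every ANM with Lipschitz mechanisms and Laplace, logistic or Student noise. This includes the Laplace benchmarks of \citet{losam}, which mix linear maps and $\tanh$ networks. In \emph{each} such model, keep the first $m$ vertices of a true ordering. The $m$-variable marginals are then compatible with every ordering of the other vertices, and with every choice of linear direct effects among them.

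The function $g$ need not be continuous. By Lemma \ref{lem:dense}, regular models approximate $Q$ arbitrarily well while their noise laws converge to those of $Q$.

\section{Bounded In-Degree}\label{sec:degree}
We now return to exact equality between regular models, this time with any prescribed smooth positive noise densities. Let $H$ be a DAG on $y_1,\dots,y_n$ that is a disjoint union of complete DAGs. Form $G_H$ by adding roots $z_1,\dots,z_m$ and all edges $z_a\to y_j$.

\begin{theorem}[Hiding a Graph behind $m$ Roots]\label{thm:hide}
Fix $m,n\ge1$ and smooth positive noise densities for all $m+n$ vertices. For each such $H$ there is a regular ANM $P_H$ with DAG $G_H$, bounded mechanisms and these noise densities, with the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item A marginal that omits some $z_a$ is the same for all $H$. In particular, $P_H\equiv_mP_{H'}$ for all $H,H'$.
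\item If each vertex has the same in-degree in $H$ and $H'$, then $P_H\equiv_{m+1}P_{H'}$.
\end{enumerate}
\end{theorem}

In the proof (Appendix \ref{app:hide}), the roots select a point on a circle. Each $y_j$ responds to a bump on its own arc, and its parents in $H$ slide that bump along the arc. Averaging over one root erases the slide. A further arc carries a visible effect of the roots, which secures faithfulness.

Let $A_{top}$ be the fraction of true edges that an estimated ordering respects \citep{nhts}. A random sort has expected $A_{top}=1/2$.

\begin{corollary}
Let $d>m$. Every $m$-local ordering method, possibly randomized, has expected $A_{top}\le\frac12+\frac md$ on some regular ANM with $d$ vertices and standard Gaussian noise.
\end{corollary}
\begin{proof}
Let $H$ be a uniformly random complete DAG on $n=d-m$ vertices. The output is independent of $H$, so it respects each edge of $H$ with probability $1/2$. Its mean score is at most
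\[
\frac{mn+\frac12\binom n2}{mn+\binom n2}=\frac12+\frac m{d+m-1}.\qedhere
\]
\end{proof}

Theorem \ref{thm:hide} also gives the sharp threshold for sparse graphs (proof in Appendix \ref{app:degree}). The upper bound is the standard likelihood decomposition that goes back to \citet{chow}. The lower bounds are the new part.

\begin{theorem}[The Threshold Is $k+1$]\label{thm:degree}
Let $k\ge2$. Consider the regular ANMs of in-degree at most $k$ whose marginals satisfy $\E|\log p_S(x_S)|<\infty$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Two such models with $P\equiv_{k+1}Q$ have the same law and the same DAG.
\item There are two with $P\equiv_kQ$ and different DAGs.
\item There are two with $P\equiv_{k-1}Q$ and no common topological ordering.
\end{enumerate}
\end{theorem}

\noindent\textbf{Discussion.\;}
Faithfulness and identifiability do not make an ANM locally learnable. A guarantee of bounded dimension must use something more, such as sparsity, a functional form, or a quantitative restriction on competing models. Our results do not exclude local rules that work under such restrictions, or on average under a prior. Two gaps remain for regular models of in-degree $k$. The order needed for a valid ordering is either $k$ or $k+1$. The order needed for the roots lies between about $k/2$ and $k+1$.

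\appendix
\section{LEMMA PROOFS}\label{app:lemmas}
Replacing conditional densities one at a time shows that two ANMs $Q,Q'$ with a common ordering satisfy
\begin{equation}\label{eq:chain}
\|Q-Q'\|\le\sum_v\E_Q\big\|q_v(\cdot-f_v)-q'_v(\cdot-f'_v)\big\|_{L^1},
\end{equation}
where primes mark the second model. We also use the continuity of translation in $L^1$.

\subsection{Proof of Lemma \ref{lem:crit}}
Choose $x_S$ to give the stated section $f$, and suppose \eqref{eq:ode} holds. The open set $\{f'\ne0\}$ is neither empty nor all of $\R$. It therefore has a component $I$ with a finite endpoint $x_0$, and $f'(x_0)=0$.

Since $e^\nu$ is integrable, $\nu''\ne0$ on some interval. Pick $y_1\neq y_2$ with both $y_i-f(x_0)$ in that interval, and let $\nu_i',\nu_i''$ denote the derivatives of $\nu$ at $y_i-f(x)$. For $x\in I$ near $x_0$, both $\nu_i''$ are nonzero and $\nu_1'-\nu_2'$ is bounded away from zero. By \eqref{eq:ode} and \eqref{eq:derivs}, there are constants $c_i$ such that, for these $x$,
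\[
\nu_i''f'^2-\nu_i'f''+\xi''=-c_i\nu_i''f',\qquad i=1,2 .
\]
Subtracting gives $|f''|\le K|f'|$ for a constant $K$. Gr\"onwall's inequality and $f'(x_0)=0$ force $f'=0$ on part of $I$, a contradiction. \qed

\subsection{Proof of Lemma \ref{lem:closed}}
(a) A law lies in $\A(\pi)$ iff, for each vertex, its conditional densities $p(\cdot\mid z)$ given its predecessors $z$ are almost surely translates of one density. The shift is automatically Borel, since it can be read from the lower median.

Let $P_n\in\A(\pi)$ converge to $P$. Then $\E_P\|p_n(\cdot\mid z)-p(\cdot\mid z)\|_{L^1}\le2\|P_n-P\|$. Along a subsequence, the conditional densities thus converge in $L^1$ for $P$-almost every $z$. For two such points $z,z_0$ we have $p_n(\cdot\mid z)=p_n(\cdot-c_n\mid z_0)$. Both sequences of densities are tight, so $(c_n)$ is bounded. Passing to a limit point shows that $p(\cdot\mid z)$ is a translate of $p(\cdot\mid z_0)$.

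(b) Conditional independence is the almost-everywhere identity $p_{uvS}\,p_S=p_{uS}\,p_{vS}$. Along a subsequence, all four marginal densities converge almost everywhere. \qed

\subsection{Proof of Lemma \ref{lem:dense}}
Finite Gaussian mixtures are dense among densities, and $C_c^\infty$ functions are dense for convergence in probability. By \eqref{eq:chain}, we may assume that each noise is such a mixture, and that each vertex after the first has a $C_c^\infty$ mechanism of all its predecessors. All marginal densities are then smooth and positive, because every derivative of the joint density has a Gaussian bound. This remains true after the perturbations below.

Suppose $x_u\ind x_v\mid x_S$, with $u$ before $v$. Let $l$ be the last vertex of $R=S\cup\{u,v\}$, and put $\ell=\log p_R$. By integrability, there is a point $x^*$ with $\ell_{ll}(x^*)\ne0$. Add to $f_l$ the function
\[
b(x_{R\setminus l})=\chi(x_{R\setminus l})\big[\beta_u(x_u-x_u^*)+\beta_v(x_v-x_v^*)\big],
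\]
where $\chi\in C_c^\infty$ equals one near $x^*_{R\setminus l}$, and $\beta_v=0$ if $l=v$. The new log-density is $\ell(x_{R\setminus l},x_l-b)$. Its $uv$-derivative at $x^*$ is
\[
\ell_{uv}-\beta_u\ell_{vv}\quad(l=v),\qquad\qquad \ell_{uv}-\beta_u\ell_{vl}-\beta_v\ell_{ul}+\beta_u\beta_v\ell_{ll}\quad(l\in S).
\]
This is nonzero for suitable arbitrarily small $\beta$, so the independence is destroyed. By Lemma \ref{lem:closed}(b), it does not return under later perturbations that are small enough. Finitely many steps give faithfulness to the complete DAG.

Faithfulness implies that each mechanism has a nonconstant section in each argument. Every section is constant outside a bounded set, so Lemma \ref{lem:crit} gives (R3). \qed

\subsection{Proof of Lemma \ref{lem:pure}}\label{app:pure}
Let $\rho$ be the density of $\mu$. Let $\mathcal K$ be the set of sequences $(h_i)$ in $L^\infty(\mu)$ such that $h_i\ge0$, $\sum_ih_i\le1$, and $h_i\mu$ has the same $z_{-a}$-marginal as $w_i\mu$ for all $i,a$. This set is convex, contains $(w_i)$, and is compact in the product of the weak-$*$ topologies. By the Krein--Milman theorem it has an extreme point $(h_i)$. Comparing total masses gives $\sum_ih_i=1$ almost everywhere. It suffices to show that each $h_i$ is an indicator.

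If not, there are $i\ne j$, a number $c>0$, and a bounded set $E$ of positive Lebesgue measure on which $h_i,h_j,\rho\ge c$. For small $t>0$, the set $\bigcap_{\omega\in\{0,1\}^m}(E-t\omega)$ has positive measure. Choose a subset $B$ of positive measure and diameter less than $t$. The sets $B+t\omega$ are disjoint subsets of $E$. Put
\[
\chi=\rho^{-1}\sum_{\omega\in\{0,1\}^m}(-1)^{\omega_1+\dots+\omega_m}\mathbf 1_{B+t\omega}.
\]
Then $|\chi|\le1/c$. Each $z_{-a}$-marginal of $\chi\mu$ vanishes, since terms that differ only in $\omega_a$ cancel. Replacing $(h_i,h_j)$ by $(h_i\pm c^2\chi,\,h_j\mp c^2\chi)$ gives two distinct points of $\mathcal K$ whose midpoint is our extreme point, a contradiction. \qed

\section{THEOREM PROOFS}

\subsection{Proof of Theorem \ref{thm:root}}\label{app:root}
Condition (R1) is clear from \eqref{eq:C} and \eqref{eq:twin}, since $T$ is smooth by the inverse function theorem. We prove equality of the marginals for all parameter values. We then choose $\gamma$, next $(\delta,\kappa)$, and finally $N$.

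\paragraph{Part 1: Marginals.}
By \eqref{eq:sD}, the $D_b$ are independent $\mathcal N(0,2)$ variables, independent of $(r,W,y,s)$. The recursion $t_b=s_b+2F_b$ expresses every $t_b$ through $(y,s)$, and
\[
a_b=(t_b-D_b)/2,\qquad a_b'=(t_b+D_b)/2+\psi(a_b).
\]
Hence $C\setminus\{a_b,a_b'\}$ is a function of $\Xi_b=(y,s,D_{-b})$.

Gaussian conditioning shows that, given $(y,s,W)$, the root $r$ is normal with variance $\sigma^2$ and mean $\sigma^2\gamma(y+\sum_cs_c-\kappa\sin2\pi W)$. Given $(r,\Xi_b)$, the variable $\Phi(D_b)$ is uniform on $(0,1)$, so $N\Theta$ is uniform modulo one. The map $T(y,s,\cdot)$ commutes with integer shifts. It follows that, given $(r,\Xi_b)$, the variable $T(y,s,N\Theta)$ modulo one has density $\rho(\cdot\mid y,s)$.

By \eqref{eq:twin}, the law of $r'$ given $(r,\Xi_b)$ is therefore the law of $r$ given $(y,s)$. This is also the law of $r$ given $\Xi_b$. So $r$ and $r'$ are conditionally i.i.d.\ given $\Xi_b$, and $P_S=P'_S$ whenever $S$ omits both $a_b$ and $a_b'$.

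Now let $|S|\le m$. If $S$ contains neither $r$ nor $r'$, then $P_S=P'_S$ trivially. Otherwise $S$ contains at most $m-1$ vertices of $C$, so it omits one of the $m$ pairs. Thus $P\equiv_mP'$.

\paragraph{Part 2: Faithfulness.}
The only d-separation in the DAG is that of $r$ and $r'$ by $C$. Consider first the limiting model with $\kappa=0$ and $\psi(t)=\gamma t$. It is linear Gaussian, and each edge has coefficient $\gamma+O(\gamma^2)$. Its covariance is $I+\gamma A+O(\gamma^2)$, where $A$ is the adjacency matrix of the skeleton. Two adjacent vertices therefore have conditional covariance $\gamma+O(\gamma^2)$ given any set of other vertices.

In this limit, $r$ and $r'$ are conditionally independent given $C$, with common mean $L=\sigma^2\gamma(y+\sum_bs_b)$. This is a linear form in $C$ whose coefficients are all $\gamma+O(\gamma^2)$. For small $\gamma$ and $S\subsetneq C$ we get $\operatorname{Cov}(r,r'\mid x_S)=\operatorname{Var}(L\mid x_S)>0$. Fix $\gamma$ small enough that the limiting model is faithful.

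Along any sequence with $\delta,\kappa\to0$ and arbitrary values of $N$, the joint density converges pointwise to this Gaussian density, because the only term containing $N$ is bounded by $\kappa$. By Scheff\'e's lemma it converges in $L^1$. Lemma \ref{lem:closed}(b) now gives $\delta,\kappa>0$ for which $P$ is faithful for every $N$. Fix them.

\paragraph{Part 3: Condition (R3).}
Let $\nu_0$ be the log-density of the noise of $y$. This noise is not Gaussian, since its fourth cumulant is $-3\kappa^4/8$. Hence $\nu_0''$ is not constant, and $\nu_0''\nu_0'''\ne0$ somewhere.

\emph{The edge $r\to y$.} By \eqref{eq:derivs}, $\ell_{xx}/\ell_{xy}=-\gamma+1/(\gamma\nu_0''(y-\gamma x))$. Its $x$-derivative is nonzero where $\nu_0''\nu_0'''\ne0$.

\emph{The other edges out of $r$.} The noise is standard Gaussian and $f'=\gamma$, so \eqref{eq:ode} reduces to $\xi'''\equiv0$. The set $S$ consists of all other predecessors of the child, including $y$. Thus $\xi(x)$ is a quadratic plus $\nu_0(y-\gamma x)$, and $\xi'''\not\equiv0$.

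\emph{Edges within $C$.} Each section is nonconstant and has period $2\pi/\delta$, so Lemma \ref{lem:crit} applies.

\emph{Edges $u\to r'$.} The mechanism is $L-\sigma^2\gamma\kappa\sin2\pi T(y,s,N\Theta)$, with $L$ defined by the same formula as above. Fix the other coordinates of $C$, and take a compact interval of values of $x_u$ on which $L$ varies by less than $\sigma^2\gamma\kappa$. Since $|\psi'|<1$, the function $\Theta$ is strictly monotone in $x_u$. Also $|T(y,s,t)-t|\le1$. For large $N$, the sine therefore takes the values $1,-1,1$ in succession on this interval. The section is then not monotone, and Lemma \ref{lem:crit} applies. One $N$ serves all $u\in C$.

So $P$ is regular, and so is its relabeling $P'$. \qed

\subsection{Proof of Theorem \ref{thm:prefix}}\label{app:prefix}
If $Q\in\A(\pi)$, then $Q_{\pi_{\le m}}\in\A(\pi_{\le m})$. This proves ``$\ge$''. The case $m=d$ is immediate, so let $m<d$. Write $z$ for the prefix and $y\in\R^{d-m}$ for the other variables.

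Fix $Q_0\in\A(\pi_{\le m})$. Let $P'$ draw $z$ from $Q_0$ and then $y$ from a version of $p(y\mid z)$, so that $\|P-P'\|=\|P_{\pi_{\le m}}-Q_0\|$. Tile $\R^{d-m}$ by cubes $D_i=c_i+[0,h)^{d-m}$, and let $w_i(z)=P'(y\in D_i\mid z)$. Let $P^h$ draw $z$ from $Q_0$, then $i$ with probability $w_i(z)$, and then $y$ uniformly from $D_i$. Its density is that of $P'$ averaged over the cubes, so $P^h\to P'$ as $h\to0$.

Apply Lemma \ref{lem:pure} to $Q_0$ and $(w_i)$. Define $Q$ by
\[
z\sim Q_0,\qquad y=\sum_ic_i\mathbf 1_{A_i}(z)+e,\qquad e\sim\mathrm{Unif}[0,h)^{d-m}\text{ independent of }z.
\]
The coordinates of $e$ are independent, so $Q\in\A(\pi)$. By the lemma, $(z_{-a},y)$ has the same law under $Q$ and $P^h$ for every $a$. So does $z$. A set of at most $m$ vertices either omits some $z_a$ or equals the prefix. Hence $Q\equiv_mP^h$, and
\[
\Delta_m(P,\pi)\le\|P-P^h\|\le\|P_{\pi_{\le m}}-Q_0\|+\|P'-P^h\|.
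\]
Letting $h\to0$ proves ``$\le$''. The last two assertions follow from Lemmas \ref{lem:dense} and \ref{lem:closed}(a). \qed

\subsection{Proof of Theorem \ref{thm:generic}}\label{app:generic}
By Theorem \ref{thm:prefix}, the correct prefix has gap zero. Fix a sequence $\tau\ne(1,\dots,m)$ of $m\ge2$ distinct vertices. By \eqref{eq:chain} and Lemma \ref{lem:closed}(a), the mechanisms for which $P_\tau\in\A(\tau)$ form a closed set. There are finitely many $\tau$, so it suffices to show that this set has empty interior.

Say that $j$ is \emph{additive on} $S$ if $x_j-g(x_S)\ind x_S$ for some Borel $g$. If $P_\tau\in\A(\tau)$, each $\tau_t$ is additive on its predecessors in $\tau$. If $\tau_1>\tau_2$, we are in Case 1 below. If $\tau_1<\tau_2$ and $\tau_2\ge3$, we are in Case 2 with $S=\{\tau_1\}$. Otherwise $\tau$ first departs from the identity at some $t\ge3$, and we are in Case 2 with $S=\{1,\dots,t-1\}$ and $j=\tau_t>t$. In both cases we destroy additivity by an arbitrarily small perturbation.

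\paragraph{Case 1: $j$ is additive on $\{l\}$ with $l>j$.}
The density of $(x_j,x_l)$ is
\[
p(u,y)=\E\big[q_j(u-f_j)\,q_l(y-F(u,\varepsilon))\big],
\]
where $F(u,\varepsilon)$ is the value of $f_l$ when $x_j$ is set to $u$. The first three $u$-derivatives of $F$ are bounded, so $p$ is positive and $C^3$. Let $\ell=\log p$.

Under additivity, $p(u\mid y)=e^{\lambda(u-g(y))}$ for almost every $y$, with $\lambda\in C^3$. The $C^1$ map $(u,y)\mapsto(\ell_u,\ell_{uu})$ then sends almost every point into the curve traced by $(\lambda',\lambda'')$, which is a planar null set. By the inverse function theorem, its Jacobian
\[
J=\ell_{uu}\ell_{uuy}-\ell_{uy}\ell_{uuu}
\]
vanishes everywhere.

We may assume that $x_j$ and $x_l$ are dependent, since otherwise adding a small multiple of $\tanh x_j$ to $f_l$ makes them so. Then $\ell_{uy}\ne0$ on a nonempty open set, which must contain a point $(u_0,y_0)$ with $\ell_y\neq0$. Add $\theta b(x_j)$ to $f_l$, where $b\in C_c^\infty$ equals $(u-u_0)^3$ near $u_0$. The log-density becomes $\ell(u,y-\theta b(u))$, and $J(u_0,y_0)$ changes by $6\theta\ell_y\ell_{uy}$. Additivity thus fails for all but at most one $\theta$.

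\paragraph{Case 2: $j$ is additive on $S$ with $\emptyset\ne S\subsetneq\{1,\dots,j-1\}$.}
Choose $u<j$ outside $S$, and $s\ne0$ with $\E e^{is\varepsilon_j}\ne0$. Additivity forces $|\E[e^{isf_j}\mid x_S]|$ to be almost surely constant. Let $f^*=\chi(x_S)\tanh x_u$ with $0\neq\chi\in C_c^\infty$, and put
\[
f^\theta=f_j+\theta(f^*-f_j),\qquad D(\theta)=\operatorname{Var}\Big(\big|\E[e^{isf^\theta}\mid x_S]\big|^2\Big).
\]
Since $f^*-f_j$ is bounded, $D$ is real analytic on $\R$. At $\theta=1$ the modulus equals one where $\chi=0$ and is less than one elsewhere, so $D(1)>0$. The zeros of $D$ are therefore isolated, and additivity fails for all small $\theta\ne0$. \qed

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}
Necessity is immediate. For sufficiency, fix $\Lambda$ and let $n=d-m$. Let $v_1,\dots,v_n$ be the columns of $(I-\Lambda)^{-1}$, regarded as vectors in $\R^d$ with zero $z$-part.

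\paragraph{Part 1: Removing independent noise.}
Let $\alpha=1/(2n)$, and let $e_1,\dots,e_n$ be independent Gamma variables with shape $\alpha$ and a small scale $b>0$. We find a continuous positive density $\tilde p$ whose convolution with the law of $\sum_je_jv_j$ is $p$.

For $\operatorname{Re}\lambda\ge0$, the standard integral for fractional powers gives
\begin{equation}\label{eq:frac}
(1+b\lambda)^\alpha=1+\int_0^\infty(1-e^{-\lambda t})\,\Pi(dt),\qquad \Pi(dt)=\frac{\alpha b^\alpha}{\Gamma(1-\alpha)}\,t^{-1-\alpha}e^{-t/b}\,dt .
\end{equation}
Write $\nabla_{j,t}\,p(x)=p(x)-p(x-tv_j)$, and define
\[
\tilde p=p+\sum_{\emptyset\ne J\subseteq\{1,\dots,n\}}\int\Big(\prod_{j\in J}\nabla_{j,t_j}\Big)p\ \prod_{j\in J}\Pi(dt_j).
\]
Let $K$ be the Lipschitz constant of $\log p$ times $\max_j|v_j|$. Then $|\nabla_{j,t}\,p|\le Kte^{Kt}p$. Apply this to the smallest $t_j$, and expand the other differences, to get
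\[
\Big|\Big(\prod_{j\in J}\nabla_{j,t_j}\Big)p\Big|\le2^{|J|}K\,p\prod_{j\in J}t_j^{1/|J|}e^{Kt_j}.
\]
Since $1/|J|>\alpha$, we have $\int t^{1/|J|}e^{Kt}\,\Pi(dt)=O(b^{1/|J|})$ as $b\to0$. Hence $|\tilde p-p|\le K'bp$ for a constant $K'$, and $\tilde p$ is continuous by dominated convergence. Fix $b$ small enough that $\tilde p>0$.

By Fubini's theorem and \eqref{eq:frac},
\[
\int e^{i\zeta\cdot x}\tilde p(x)\,dx=\prod_j(1-ib\,\zeta\cdot v_j)^\alpha\int e^{i\zeta\cdot x}p(x)\,dx .
\]
The product is the reciprocal of the characteristic function of $\sum_je_jv_j$. So $\tilde p$ is the required density. Its $z$-marginal is $\mu=P_{\pi_{\le m}}$, with density $p(z)$.

\paragraph{Part 2: Making the remainder deterministic.}
The infima of $\tilde p$ over dyadic cubes of decreasing size increase pointwise to $\tilde p$. Summing the increments gives
\[
\tilde p(z,y)=\sum_ic_i\mathbf 1_{B_i}(z)\mathbf 1_{D_i}(y)
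\]
for countably many cubes $B_i\times D_i$ and constants $c_i\ge0$. Apply Lemma \ref{lem:pure} to $\mu$ with $w_i=c_i\operatorname{vol}(D_i)\mathbf 1_{B_i}/p(z)$, and let $(A_i)$ be the resulting partition.

Next apply the lemma to $\mathbf 1_{A_i}\mu$ with weights $(\frac12,\frac12)$, then to each half, and so on. This assigns to each $z\in A_i$ a sequence of bits, which we read as the binary expansion of $U(z)\in[0,1]$. Every string of $N$ bits receives the fraction $2^{-N}$ of each $z_{-a}$-marginal. Thus, conditionally on $z\in A_i$, the variable $U(z)$ is uniform and independent of $z_{-a}$.

Choose Borel maps $\phi_i$ sending the uniform law on $[0,1]$ to the uniform law on $D_i$, and set $\Psi(z)=\phi_i(U(z))$ on $A_i$. For $z\sim\mu$, the law of $(z_{-a},\Psi(z))$ is the sum over $i$ of the $z_{-a}$-marginal of $w_i\mu$ times the uniform law on $D_i$. This is the $(z_{-a},y)$-marginal of $\tilde p$.

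\paragraph{Part 3: The model.}
Generate $z$ by its ANM, take $e$ independent of $z$, and put $y=\Psi(z)+(I-\Lambda)^{-1}e$. Then $y=\Lambda y+g(z)+e$ with $g=(I-\Lambda)\Psi$, so the joint law $Q$ lies in $\A(\pi)$. By Parts 1 and 2, each $(z_{-a},y)$ has the same law under $Q$ and $P$. So does $z$, and hence $Q\equiv_mP$. \qed

\subsection{Proof of Theorem \ref{thm:hide}}\label{app:hide}
Let $K_a$ be the distribution function of $z_a$, and $F_j$ that of the noise $\varepsilon_j$ of $y_j$. Put $U=\sum_aK_a(z_a)\bmod1$. Given any $z_{-a}$, this variable is uniform on the circle $\R/\mathbb Z$.

Choose disjoint open intervals $J_0,\dots,J_n\subset(0,1)$, and a nonzero $g\in C_c^\infty(\R^m)$ with $g\ge0$ and support in $\{U\in J_0\}$. For a small $\omega>0$, choose smooth functions $h_1,\dots,h_n$ on the circle such that:
\begin{itemize}[itemsep=0pt]
\item $h_j$ is positive on an interval $(\alpha_j,\beta_j)$ and zero elsewhere, with $[\alpha_j,\beta_j+\omega]\subset J_j$;
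\item $h_j$ is strictly increasing on $[\alpha_j,\alpha_j+2\omega]$.
\end{itemize}
For a small $\eta>0$, define $P_H$ by
\[
y_j=g(z)+\eta\,h_j\big(U-\tau_j(y)\big)+\varepsilon_j,\qquad \tau_j(y)=\omega\prod_{i\in\Pa_H(j)}F_i(y_i).
\]
The mechanisms are smooth and bounded. With $\mathbf e_j$ the $j$-th unit vector, the choice of supports gives
\begin{equation}\label{eq:arcs}
y=\begin{cases}\varepsilon+\eta\,h_j(U-\tau_j(\varepsilon))\,\mathbf e_j&\text{if }U\in J_j\text{ for some }j\ge1,\\ \varepsilon+g(z)\,(1,\dots,1)&\text{otherwise.}\end{cases}
\end{equation}

\paragraph{Part 1: Marginals.}
For bounded Borel $\phi$, equation \eqref{eq:arcs} gives
\[
\phi(y)=\phi\big(\varepsilon+g(z)(1,\dots,1)\big)+\sum_{j=1}^n\Big[\phi\big(\varepsilon+\eta h_j(U-\tau_j(\varepsilon))\mathbf e_j\big)-\phi(\varepsilon)\Big].
\]
Condition on $(z_{-a},\varepsilon)$. The first term does not involve $H$. Since $U$ is uniform, the mean of the $j$-th bracket does not depend on the shift $\tau_j(\varepsilon)$. Hence the law of $(z_{-a},y)$ is the same for all $H$. So is the law of $z$, which proves (i).

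By \eqref{eq:arcs}, the law of $y_j$ given $z$ depends on $H$ only through the law of $\tau_j(\varepsilon)$. This is $\omega$ times a product of $|\Pa_H(j)|$ independent uniform variables. A set of $m+1$ vertices that omits no $z_a$ consists of $z$ and one $y_j$. This proves (ii).

\paragraph{Part 2: Faithfulness.}
Let $A_j(t)=\E\arctan(t+\varepsilon_j)$, which is strictly increasing. Write a conditioning set as $(z_R,y_T)$. We first take $\eta=0$ and establish three families of dependences. All densities are positive, and $g$ is continuous with compact support.
\begin{enumerate}[itemsep=2pt]
\item \emph{$y_i$ and $y_j$, when $R$ omits a root.} The conditional covariance of $\arctan y_i$ and $\arctan y_j$ equals that of $A_i(g)$ and $A_j(g)$. For $z_R$ in the projection of $\{g>0\}$, the variable $g$ is conditionally nonconstant, so this covariance is positive.
\item \emph{$z_a$ and $y_j$.} The conditional mean of $\arctan y_j$ given $(z_a,z_R,y_T)$ equals $A_j(0)$ when $|z_a|$ is large. It exceeds $A_j(0)$ when $(z_a,z_R)$ lies in the projection of $\{g>0\}$.
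\item \emph{$z_a$ and $z_b$, when $T\ne\emptyset$.} Independence would make $p(y_T\mid z_a,z_b,z_R)$ factorize in $z_a$ and $z_b$. This density equals $\prod_{j\in T}q_j(y_j)$ when either $|z_a|$ or $|z_b|$ is large, so it would equal that product almost everywhere. This contradicts $\E\arctan y_j>A_j(0)$ for $j\in T$.
\end{enumerate}
By \eqref{eq:chain} and Lemma \ref{lem:closed}(b), these dependences persist for all $H$ once $\eta>0$ is small enough. Fix such an $\eta$.

Among the remaining statements, two roots given only roots are d-separated. So are two vertices in different components of $H$, given a set that contains all the roots. The only other case is an edge $y_i\to y_j$ of $H$, given $z$ and some $y_T$. If $U\in(\alpha_j+\omega,\alpha_j+2\omega)$, then by \eqref{eq:arcs}
\[
\E[\arctan y_j\mid z,y_i,y_T]=\E\big[A_j\big(\eta h_j(U-\tau_j(\varepsilon))\big)\,\big|\,z,\ \varepsilon_i=y_i,\ \varepsilon_T=y_T\big].
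\]
This is strictly decreasing in $y_i$, so the pair is dependent. Hence $P_H$ is faithful to $G_H$.

\paragraph{Part 3: Condition (R3).}
By \eqref{eq:arcs}, every marginal that contains all the roots has a smooth positive density, so the functions $\ell$ in (R3) are smooth. For an edge $z_a\to y_j$, the section through a maximizer of $g$ is nonconstant and has a critical point.

For an edge $y_i\to y_j$, fix the other parents of $y_j$ in $H$. Then $\tau_j$ increases from $0$ to some $\omega'\in(0,\omega]$ as $y_i$ runs over $\R$. Choose $z$ with $U=\alpha_j+\omega'/2$. The section is positive for very negative $y_i$ and zero for large $y_i$. Lemma \ref{lem:crit} applies to both kinds of edge. \qed

\subsection{Proof of Theorem \ref{thm:degree}}\label{app:degree}
(a) Each of $p$ and $q$ factorizes according to its own DAG. Thus $\log(p/q)$ is a signed sum of log-marginals, each of at most $k+1$ variables. Every term is integrable and has the same mean under $P$ and $Q$. Therefore
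\[
\mathrm{KL}(P\,\|\,Q)=\E_P\log(p/q)=\E_Q\log(p/q)=-\mathrm{KL}(Q\,\|\,P),
\]
which forces $P=Q$. Both models are regular, so their DAGs coincide.

For (b) and (c), apply Theorem \ref{thm:hide} with $m=k-1$ and standard Gaussian noise. The mechanisms are bounded, so all log-marginals are integrable.

(b) Take $n=3$. Let $H$ have the single edge $y_1\to y_3$, and let $H'$ have the single edge $y_2\to y_3$. Both $G_H$ and $G_{H'}$ have in-degree $k$, and $P_H\equiv_kP_{H'}$ by (ii).

(c) Take $n=2$. Let $H$ be $y_1\to y_2$, and let $H'$ be $y_2\to y_1$. Both graphs have in-degree $k$, they share no topological ordering, and $P_H\equiv_{k-1}P_{H'}$ by (i). \qed

\end{document}
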